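\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{algo}{Algorithm}

\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ts}{\theta^*}
\newcommand{\dimT}{\dim_T}
\newcommand{\dimL}{\dim_L}
\newcommand{\Nsim}{N_{\mathrm{sim}}}
\newcommand{\Non}{N_{\mathrm{on}}}
\newcommand{\Sweep}{\mathsf{Sweep}}
\newcommand{\Chk}{\mathsf{Check}}
\newcommand{\Excl}{\mathsf{Exclude}}
\newcommand{\nxt}{\mathrm{next}}

\title{A Dichotomy for Reinforcement Learning\\ with Policy Space Generalization}
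\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine which policy spaces make reinforcement learning sample-efficient when the space is known to contain the optimal policy and no model of values or dynamics is given. Mou, Wen and Chen posed this question in two settings: Markov decision processes with a simulator and a gap in the optimal $Q$-function, and deterministic systems with a unique optimal policy. In both, the answer is a new combinatorial parameter, the \emph{tree dimension}. If it is finite, the cost of learning is polynomial in the horizon $H$. Otherwise the cost is $\Omega(2^H/H)$.

Neither the eluder dimension nor the Littlestone dimension has to be finite. For example, policies on the real line with a bounded number of switches are learnable, whereas linear threshold policies with two parameters are not. We also show that if either the simulator or the gap is removed in stochastic systems, then polynomial learnability is equivalent to finite Littlestone dimension.
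\end{abstract}

\section{Introduction}

In many control problems the form of the optimal policy is much easier to describe than the dynamics or the value function. Policy space generalization models this situation: the agent is given a class $\Theta$ that contains the optimal policy, and it should learn at a cost that does not depend on the number of states. In supervised learning, the VC dimension says exactly when prior knowledge of this kind suffices. In reinforcement learning (RL), finite VC dimension only gives a bound exponential in the horizon $H$ \cite{KMN}. The problem is to decide when the dependence on $H$ can be made polynomial.

Mou, Wen and Chen \cite{MWC} proved that finite \emph{eluder dimension} of $\Theta$ is sufficient in two settings. The first is a Markov decision process (MDP) with a simulator and a gap $\Delta$ in the optimal $Q$-function. The second is a deterministic system with a unique optimal policy. They also stated a lower bound in terms of the Littlestone dimension. Their work leaves two questions:
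\begin{enumerate}
\item Which property of a policy space is necessary and sufficient for sample-efficient learning?
\item What remains possible without the simulator, or without the gap?
\end{enumerate}

We answer both for every policy space with finitely many actions. The obstruction to learning is a single pattern, which we call an $(n,k)$-tree. It consists of features arranged in an $n$-ary tree of depth $k$, and one policy per leaf that departs from a default action exactly on the path to that leaf. The tree dimension $\dimT(\Theta)$ is finite when $\Theta$ omits some such pattern. Our results are as follows.
\begin{itemize}
\item If $\dimT(\Theta)<\infty$, then $\mathrm{poly}(H,1/\Delta,1/\varepsilon)$ simulator samples suffice to find an $\varepsilon$-optimal policy (Theorem~\ref{thm:upper}). In deterministic systems the total regret is $\mathrm{poly}(H)$, with no gap and no simulator (Theorem~\ref{thm:det}). These upper bounds are the main contribution.
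\item If $\dimT(\Theta)=\infty$, then both problems cost $\Omega(2^H/H)$ (Theorem~\ref{thm:lower}). No policy space has an intermediate rate. The bounds are uniform in $\Theta$, so they also apply to spaces that grow with $H$ (Corollary~\ref{cor:family}).
\item In stochastic systems without the simulator, or without the gap, $\Theta$ is polynomially learnable if and only if its Littlestone dimension $\dimL(\Theta)$ is finite (Theorem~\ref{thm:other}).
\end{itemize}
The resulting necessary and sufficient conditions for polynomial learnability are:
\begin{center}
\begin{tabular}{l|cc}
 & with a gap & without a gap\\ \hline
deterministic systems & $\dimT<\infty$ & $\dimT<\infty$\\
stochastic systems, simulator & $\dimT<\infty$ & $\dimL<\infty$\\
stochastic systems, no simulator & $\dimL<\infty$ & $\dimL<\infty$
\end{tabular}
\end{center}

To compare this with \cite{MWC}, recall that a binary class has finite eluder dimension exactly when its star number and its Littlestone dimension are \emph{both} finite \cite{LKFS}. \emph{Either one} makes the tree dimension finite, and natural classes of finite tree dimension have neither property. In particular, one-parameter threshold policies admit polynomial regret. This shows that the Littlestone lower bound of \cite{MWC} cannot hold when the optimal policy is unique; see Section~\ref{sec:lower}.

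Our algorithm does not shrink a version space one elimination at a time, since for these classes that process need not end. It takes an arbitrary guess for the optimal policy and either certifies the guess at a given state or finds a provable mistake. The central step is a covering lemma, proved by linear programming duality, which says that a short certificate can be found unless $\Theta$ contains a tree.

\subsection{Preliminaries and Problem Setup}

Let $\cC$ be a feature space and $\cA$ a set of $A\ge2$ actions, with $A$ finite. A policy space $\Theta$ is a nonempty set of maps $\theta:\cC\to\cA$. An MDP has a countable state space. Each state $s$ has a layer $h(s)\in[H]$ and a feature $\phi(s)\in\cC$, both observed when $s$ is visited. An episode starts in layer $1$, advances one layer per step, and ends after at most $H$ steps. Rewards are nonnegative and sum to at most $1$ along every trajectory. We write $\theta(s)=\theta(\phi(s))$ and $\Theta(s)=\{\theta(s):\theta\in\Theta\}$. As in the lower bound setting of \cite{MWC}, the feature map is part of the unknown environment.

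\begin{assumption}\label{as:real}
There is $\ts\in\Theta$ such that $\ts(s)$ is the unique maximizer of $Q^*(s,\cdot)$ at every state $s$.
\end{assumption}

\begin{assumption}\label{as:gap}
$Q^*(s,\ts(s))\ge Q^*(s,a)+\Delta$ for all states $s$ and all $a\in\Theta(s)\setminus\{\ts(s)\}$.
\end{assumption}

A \emph{sample} is one trajectory. An online learner must start each sample from the initial distribution. A learner with a \emph{simulator} may also start from any state it has visited. Our simulator lower bounds hold even if it may start anywhere.

Let $\Nsim(H,\Delta,\varepsilon,\delta)$ and $\Non(H,\Delta,\varepsilon,\delta)$ be the least sample budgets with which these learners can return an $\varepsilon$-optimal policy, with probability at least $1-\delta$, in every MDP satisfying both assumptions. Setting $\Delta=0$ drops Assumption~\ref{as:gap}. We call $\Theta$ \emph{polynomially learnable} if the budget is bounded by a polynomial in $H$, $1/\varepsilon$, $\log(1/\delta)$ and, when a gap is assumed, $1/\Delta$. The polynomial may depend on $\Theta$.

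In a \emph{deterministic system}, the initial state, transitions and rewards are deterministic. The regret is the expected sum, over episodes, of the optimal value minus the reward collected. All constants in $O(\cdot)$ are absolute unless stated otherwise.

\subsection{Additional related works}

The eluder dimension comes from \cite{RV}, and was used for value functions in deterministic systems in \cite{WV}. Jia et al.\ \cite{Jia} showed that the \emph{spanning capacity} governs agnostic policy learning with a simulator, up to factors of $H$ and $\log|\Theta|$. Li et al.\ \cite{LLS} determined the worst-case online cost at a given spanning capacity, up to a polynomial. These results do not exploit a gap, and thresholds can have spanning capacity $2^H$. Lower bounds for particular realizable classes under coverage conditions appear in \cite{KLS,Li26}.

Several ingredients below are borrowed. Comparing actions by rollouts is standard \cite{LP,MWC}. The instance in Theorem~\ref{thm:lower} is in essence the tree that Du et al.\ \cite{Du} used for linear policies; what is new is that it is the only obstruction. Excluding one joint labeling of a tuple is the idea behind approximable, or membership comparable, sets \cite{BKS}. The deterministic threshold case is a close relative of the theorem that P-selective self-reducible sets are in P \cite{BT}; see also \cite{HN}. Our online lower bound hides the last layer behind random termination, as in \cite{WWK}. The upper bound in Theorem~\ref{thm:other} combines the experts of \cite{BPS} with importance sampling \cite{KMN}.

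\section{Combinatorial notions of policy space complexity}

For strings $u,v$, write $u\preceq v$ if $u$ is a prefix of $v$, allowing $u=v$.

\begin{definition}[Trees and tree dimension]
An \emph{$(n,k)$-tree} in $\Theta$ consists of a feature $x_u$ and actions $a_u\ne b_u$ for each node $u\in[n]^1\cup\dots\cup[n]^k$, and a policy $\theta_v\in\Theta$ for each leaf $v\in[n]^k$, such that
\[
\theta_v(x_u)=\begin{cases} b_u,& u\preceq v,\\ a_u,&\text{otherwise.}\end{cases}
\]
The \emph{tree dimension} $\dimT(\Theta)$ is the supremum of those $k$ for which $\Theta$ has an $(n,k)$-tree for every $n$. It is $0$ if there is no such $k$.
\end{definition}

An $(n,k)$-tree contains an $(n',k')$-tree whenever $n'\le n$ and $k'\le k$. Hence $\dimT(\Theta)$ is finite exactly when $\Theta$ has no $(n,k)$-tree for some $n\ge2$ and $k\ge1$, and one may then take $k=\dimT(\Theta)+1$.

\begin{definition}[Littlestone and Natarajan dimensions]\label{def:lit}
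$\dimL(\Theta)$ is the supremum of those $L$ for which there are features $x_w$ and actions $a_{w,0}\ne a_{w,1}$ for $w\in\{0,1\}^{<L}$, and policies $\theta_v\in\Theta$ for $v\in\{0,1\}^L$, with $\theta_v(x_w)=a_{w,i}$ whenever $wi\preceq v$.

The Natarajan dimension is the supremum of those $d$ for which there are $d$ features, each with a pair of distinct actions, such that $\Theta$ realizes all $2^d$ choices of one action from each pair.
\end{definition}

A Littlestone tree constrains each policy only on its own path, while an $(n,k)$-tree constrains it at every node. The latter has fewer than $2n^k$ nodes when $n\geq 2$, and a shattered set of that size would realize it. So a space with no $(n,k)$-tree has Natarajan dimension
\begin{equation}\label{eq:nat}
d<2n^k .
\end{equation}

\subsection{Examples}

\begin{example}[Star number and Littlestone dimension]\label{ex:star}
For binary actions, the star number \cite{HY} is the largest number of features on which $\Theta$ realizes some labeling together with all its single-feature changes. An $(n,1)$-tree gives a star of size $n-1$ centered at $\theta_n$. Thus finite star number implies $\dimT=0$.

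A $(2,k)$-tree gives a Littlestone tree of depth $k$: query the first child $u$ of the current node, and move to $u$ on answer $b_u$ and to its sibling on answer $a_u$. Thus $\dimT\le\dimL$.
\end{example}

\begin{example}[Switching policies]
Let $\Theta_c$ consist of all maps $\R\to\cA$ that change value at most $c$ times. This includes control-limit and band policies. For $c\ge2$, both the star number and the Littlestone dimension are infinite.
\end{example}

\begin{proposition}\label{prop:switch}
$\dimT(\Theta_c)\le(c+1)/2$.
\end{proposition}

\begin{example}[Linear threshold policies]
As in \cite{MWC}, let $\theta\in\R^r$ act on a feature $(\varphi,c)\in\R^r\times\R$ by $\one\{\langle\theta,\varphi\rangle>c\}$. The eluder and Littlestone dimensions are infinite for every $r\ge1$. The tree dimension separates $r=1$ from the rest.
\end{example}

\begin{proposition}\label{prop:linear}
Linear threshold policies have $\dimT=0$ for $r=1$ and $\dimT=\infty$ for $r\ge2$.
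\end{proposition}

Both propositions are proved in Appendix~\ref{app:examples}.

\section{Policy Space Generalization with a Simulator}

In this section $\Theta$ has no $(n,k)$-tree, where $n\ge2$ and $k\geq1$. We write $d$ for its Natarajan dimension and $L\le\infty$ for its Littlestone dimension.

\subsection{Certifying a guess}

A \emph{guess} is any map $g$ from states to actions. It need not come from $\Theta$. A policy $\theta$ \emph{deviates} at $s$ if $\theta(s)\ne g(s)$. Fix an integer $m\geq1$ and put $B=AmH$.

\begin{algo}[Test of $g$ at a visited state $s$]\label{alg:test}
For each $a\in\Theta(s)$, run $m$ rollouts that play $a$ at $s$ and then follow $g$. Let $\hat a(s)$ be an action with the largest average return. Let $Z(s)$ be the set of states visited after $s$ in these rollouts. The test \emph{passes} if $\hat a(s)=g(s)$, and \emph{fails} otherwise.
\end{algo}

The set $Z(s)$ has at most $B$ states, all in layers later than $h(s)$. We call a test \emph{sound} if
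\begin{equation}\label{eq:sound}
g=\ts\text{ on }Z(s)\quad\Longrightarrow\quad\hat a(s)=\ts(s).
\end{equation}
For large $m$, the gap makes all tests sound with high probability.

Suppose a sound test at $z$ passes. If $\ts$ deviates at $z$, it must deviate again somewhere in $Z(z)$. We could certify $g(z)$ by chasing all these possibilities to the last layer, but their number can grow exponentially. To control it, we let each policy remember $k$ of its deviations, and let policies with similar memories share tests.

A \emph{mark} of $\theta$ is a pair $(y,\theta(y))$ such that $\theta$ deviates at $y$. A \emph{record} of $\theta$ is a sequence of $k$ marks of $\theta$, with repetitions allowed. If its states are $y_1,\dots,y_k$, its \emph{signature} is $(h(y_1),\dots,h(y_k))\in[H]^k$.

\begin{lemma}[Covering lemma]\label{lem:cover}
There is an integer $1\le K\le(nA)^{O(k)}$ with the following property. Let $g$ be a guess, and let each policy in $\Omega\subseteq\Theta$ carry a record, with finitely many distinct records in total. Let $Y_j$ be the set of states that occur in position $j$ of these records.

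Then, for every $j\in[k]$ and every prefix $p$ of length $j-1$ of one of the records, one can choose $C(p)\subseteq Y_j$ with $|C(p)|\le K$, so that every $\theta\in\Omega$ deviates at a state of $C(p)$ for some proper prefix $p$ of its own record.
\end{lemma}

\begin{algo}[$\Sweep(z,g)$]\label{alg:sweep}
Declare active every $\theta\in\Theta$ that deviates at $z$, and give it the record consisting of $k$ copies of $(z,\theta(z))$. For each $\sigma\in[H]^k$, in increasing lexicographic order, run the following round.
\begin{enumerate}
\item Apply Lemma~\ref{lem:cover} to the set $\Omega_\sigma$ of active policies with signature $\sigma$.
\item Test $g$ once at each state of $\bigcup_pC(p)$. If a test fails, stop and return that test.
\item For each $\theta\in\Omega_\sigma$, choose a prefix $p$ of its record, say of length $j-1$, and a state $y\in C(p)$ at which $\theta$ deviates.
\begin{itemize}
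\item If $\theta=g$ on $Z(y)$, deactivate $\theta$.
\item Otherwise, choose $y'\in Z(y)$ at which $\theta$ deviates, and overwrite positions $j,\dots,k$ of its record with $(y',\theta(y'))$.
\end{itemize}
\end{enumerate}
If no test fails in any round, return ``certified''.
\end{algo}

A failed test at $s$ shows only that $g$ is wrong somewhere in $\{s\}\cup Z(s)$. The next procedure locates a mistake.

\begin{algo}[$\Chk(z,g)$]\label{alg:check}
Run $\Sweep(z,g)$. If it certifies, return $(z,g(z))$. Otherwise let $s$ be the state of the failed test, and repeat the following. Run $\Sweep(y,g)$ for every $y\in Z(s)$. If all of these certify, return $(s,\hat a(s))$. Otherwise replace the test at $s$ by one of the newly failed tests.
\end{algo}

\subsection{A policy learning algorithm}\label{sec:label}

When tests are sound, $\Chk(z,g)$ returns either the optimal action at $z$, or the optimal action at a state where $g$ is wrong. We turn this into a \emph{labeling routine}, which computes $\ts(z)$ at any visited state $z$. There are two versions.

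\paragraph{Finite Littlestone dimension.} Let $g$ be the current predictor of the standard optimal online learning algorithm (fact (F3) in Section~\ref{sec:proofs}). Run $\Chk(z,g)$, and give the returned example to that algorithm. Repeat until the returned state is $z$.

\paragraph{The general case.} If $L=\infty$, arbitrary mistakes need not give progress. We therefore build a guess for which \emph{every} mistake is useful. A \emph{question} is a visited state together with a pair of distinct actions. For a list $q$ of questions with states $s_1,\dots,s_t$, a \emph{pattern} is a choice of one action from each pair. It is \emph{false} if it differs from $(\ts(s_1),\dots,\ts(s_t))$. The following two routines call each other, and $\Excl(q)$ is designed to return a false pattern.

\begin{algo}[The guess $g_q$ and $\Excl(q)$]\label{alg:exclude}\leavevmode
\begin{itemize}
\item \emph{To evaluate $g_q(y)$ for the first time.} Start with all actions as candidates. While two candidates $a,b$ remain, call $\Excl$ on $q$ extended by the question $(y,\{a,b\})$. Write the answer as $(\pi,c)$, with $\pi$ a pattern for $q$ and $c\in\{a,b\}$. Remove $c$ and store $\pi(y,c)=\pi$. Let $g_q(y)$ be the last candidate, and keep this value for later evaluations.
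\item \emph{To compute $\Excl(q)$ for a list of length $t\ge1$.} If $t>d$, return a pattern that no policy in $\Theta$ realizes. Otherwise start a fresh copy of $g_q$ and let $(y,c)=\Chk(s_1,g_q)$. If $y=s_1$, return any pattern whose first entry differs from $c$. If $y\ne s_1$, return $\pi(y,c)$.
\end{itemize}
The label of $z$ is $g_\varnothing(z)$, where $\varnothing$ is the empty list.
\end{algo}

Evaluating $g_q$ may interrupt a rollout, which the simulator then resumes. We allow for this by charging one sample per transition, so a test costs at most $B$ samples apart from the tests nested inside it.

The complete learner generates $n_0$ episodes, choosing every action with a labeling routine. It outputs any $\theta\in\Theta$ that agrees with all of them.

\subsection{Sample complexity guarantees}

\begin{theorem}\label{thm:upper}
Suppose $\Theta$ has no $(n,k)$-tree, and let $\Delta,\varepsilon,\delta\in(0,1]$. For an absolute constant $c$ and suitable $m$ and $n_0$, the learner above gives
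\[
\Nsim(H,\Delta,\varepsilon,\delta)\le\frac{P}{\varepsilon}\,\min\{L+1,\;P^d\},
\qquad\text{where }P=\Big(\frac{nAH}{\Delta}\log\frac{e}{\varepsilon\delta}\Big)^{ck^2}.
\]
In particular, every policy space of finite tree dimension is polynomially learnable with a simulator and a gap.
\end{theorem}

The proof is in Section~\ref{sec:proof-upper}. The second term in the minimum is finite by \eqref{eq:nat}, and it handles infinite spaces such as $\Theta_c$. The first is useful for large finite spaces, since $L\le\log_2|\Theta|$. The theorem counts samples only; we make no claim about running time.

\section{Policy Learning in Deterministic Systems}

\subsection{Regret guarantees}

In a deterministic system, a visited state can be reached again by replaying actions, and one rollout evaluates a policy exactly. As observed in \cite{MWC}, this replaces both the simulator and the gap.

\begin{theorem}\label{thm:det}
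Suppose $\Theta$ has no $(n,k)$-tree, and put $P=(nAH)^{ck^2}$. There is a deterministic online algorithm whose regret, over any number of episodes of any deterministic system satisfying Assumption~\ref{as:real}, is at most $P\min\{L+1,P^d\}$.
\end{theorem}

\subsection{A minimax lower bound and the dichotomy}\label{sec:lower}

\begin{theorem}\label{thm:lower}
Suppose $\Theta$ has an $(H,k)$-tree with $1\le k\le H$. Then
\[
\Nsim\Big(H,\frac1{2k+2},\frac14,\frac14\Big)\ge\frac3{16}\binom Hk-1 .
\]
The hard instances are deterministic systems. For every $T\le\frac12\binom Hk$, every online algorithm has regret at least $T/4$ over $T$ episodes of one of them.
\end{theorem}

Theorems~\ref{thm:det} and~\ref{thm:lower} are proved in Section~\ref{sec:proof-det} and Appendix~\ref{app:lower}. Taking $k=\lfloor H/2\rfloor$ in Theorem~\ref{thm:lower} and combining it with the upper bounds gives our main result.

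\begin{corollary}[Dichotomy]\label{cor:main}
Every policy space satisfies exactly one of the following.
\begin{enumerate}
\item $\dimT(\Theta)<\infty$. Then $\Theta$ is polynomially learnable with a simulator and a gap, and its minimax total regret in deterministic systems is polynomial in $H$.
\item $\dimT(\Theta)=\infty$. Then both the sample complexity and the minimax total regret are $\Omega(2^H/H)$, already for deterministic systems with gap $1/(H+2)$.
\end{enumerate}
\end{corollary}

Taking $n=H$ in Theorem~\ref{thm:upper} gives a version for policy spaces that grow with the horizon.

\begin{corollary}\label{cor:family}
Let $(\Theta_H)_{H\ge2}$ be policy spaces whose number of actions and Littlestone dimension are polynomially bounded in $H$. Let $k_H$ be the largest $k$ such that $\Theta_H$ has an $(H,k)$-tree, or $0$ if there is none. Then
\[
\frac3{16}\binom{H}{\min\{k_H,\lfloor H/2\rfloor\}}-1\;\le\;\Nsim\Big(H,\frac1{H+2},\frac14,\frac14\Big)\;\le\;H^{O((k_H+1)^2)},
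\]
where the constant depends on the polynomial bounds. Thus the sample complexity is polynomial if and only if $k_H$ is bounded, and at most quasi-polynomial if and only if $k_H$ is at most polylogarithmic.
\end{corollary}

Theorem~3 of \cite{MWC} asserts regret of order $\min\{\dimL(\Theta),2^H,T\}$ for every binary policy space. Under uniqueness of the optimal policy, a standing assumption there, this is contradicted by Theorem~\ref{thm:det} and the case $r=1$ of Proposition~\ref{prop:linear}. The argument in \cite{MWC} gives larger rewards to leaves visited later, and concludes that the first action tried at a state is suboptimal. That step fails, because the last leaf visited below a state may lie under the first action tried there. If ties are allowed, an exponential lower bound for thresholds does hold: take $\eta=0$ in the proof of Theorem~\ref{thm:other}(b).

\section{Policy Learning without the Simulator or the Gap}

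In stochastic systems, the simulator and the gap enlarge the family of learnable policy spaces only when both are available.

\begin{theorem}\label{thm:other}
Let $\ell$ be an integer with $1\le\ell\le\dimL(\Theta)$.
\begin{enumerate}
\item[(a)] \emph{(Gap, no simulator.)} If $H>4\ell^2$, then $\Non(H,\frac1{12\ell},\frac14,\frac14)\ge\frac3{80}2^\ell-1$.
\item[(b)] \emph{(Simulator, no gap.)} If $H\ge\ell$, then $\Nsim(H,0,\frac14,\frac14)\ge\frac3{32}2^\ell-1$.
\end{enumerate}
Conversely, if $L=\dimL(\Theta)$ is finite, then $\Non(H,0,\varepsilon,\delta)\le(AH)^{O(L+1)}\varepsilon^{-2}\log(2/\delta)$. Hence, if the simulator or the gap is missing, $\Theta$ is polynomially learnable if and only if $\dimL(\Theta)<\infty$.
\end{theorem}

The proof is in Appendix~\ref{app:other}. Part (a) is the substantial one, since the gap must hold at every state without revealing the optimal policy. Linear policies over $\mathbb F_2^D$ have eluder and Littlestone dimension $D$ \cite{MWC}. So a bound polynomial in the eluder dimension, as in Theorem~1 of \cite{MWC}, is impossible once either assumption is dropped.

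\section{Proofs}\label{sec:proofs}

We use three standard facts.
\begin{enumerate}
\item[(F1)] A class of Natarajan dimension $d$ has at most $(tA^2)^d$ restrictions to any $t$ features \cite[Lemma 29.4]{SB}.
\item[(F2)] For a set system of VC dimension at most $D$, where $D\geq1$, and any distribution, $O(\rho^{-1}(D\log(2/\rho)+\log(1/\delta)))$ independent draws meet every set of probability greater than $\rho$, with probability at least $1-\delta$ \cite{HW,BEHW}.
\item[(F3)] The standard optimal algorithm is a deterministic online predictor that makes at most $\dimL(\Theta)$ mistakes on any sequence labeled by a member of $\Theta$ \cite{Lit,DSBS}.
\end{enumerate}
Consider lists of at most $r$ feature--action pairs, and associate with $\theta$ the set of lists containing a pair with which it disagrees. If $D$ lists are shattered by these sets, (F1) gives $2^D\le(DrA^2)^d$. So this set system has VC dimension at most
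\begin{equation}\label{eq:vc}
D_r=O\big((d+1)\log((d+1)Ar)\big).
\end{equation}

\subsection{Proof of Theorem~\ref{thm:upper}}\label{sec:proof-upper}

Put $M=2ABKH^k$ and $W=(1+HB)M^k$. By Lemma~\ref{lem:cover},
\begin{equation}\label{eq:W}
W\le(nAH)^{O(k^2)}m^{k+1}.
\end{equation}
We need three further lemmas. All four are proved after the theorem.

\begin{lemma}\label{lem:check}
$\Chk(z,g)$ runs at most $W$ tests and evaluates $g$ at no more than $W$ states, not counting work done inside $g$. If its tests are sound, it returns $(y,\ts(y))$, where $y=z$ or $g(y)\ne\ts(y)$.
\end{lemma}

\begin{lemma}\label{lem:label}
If all tests are sound, both labeling routines return $\ts(z)$. They use at most $(L+1)W$ and $A(AW)^d$ tests, respectively.
\end{lemma}

\begin{lemma}\label{lem:sound}
Under Assumptions~\ref{as:real} and~\ref{as:gap}, the probability that one of the first $T$ tests started is unsound is at most $2AT\exp(-m\Delta^2/2)$.
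\end{lemma}

Take $n_0=O(\varepsilon^{-1}(D_H\log(2/\varepsilon)+\log(2/\delta)))$ as in (F2), and use the labeling routine with the smaller bound. Set
\[
T=n_0H\min\{(L+1)W,\;A(AW)^d\}.
\]
The learner aborts with an arbitrary output if it needs more than $T$ tests or meets an inconsistency. It uses at most $n_0(H+1)+BT$ samples.

We now choose $m$. Let $X=nAH\Delta^{-1}\log(e/(\varepsilon\delta))\ge4$ and $m=\lceil X^{c_1k}\rceil$, with $c_1\geq1$. By \eqref{eq:nat} we have $d\le X^k$, and so $n_0\le X^{O(k)}/\varepsilon$. By \eqref{eq:W} we have $W\le X^{O(c_1k^2)}$. Using the second term in the definition of $T$,
\[
\log(4AT/\delta)\le c_1X^{O(k)},\qquad\text{whereas}\qquad m\Delta^2/2\ge X^{c_1k-3}.
\]
For a large absolute constant $c_1$, the failure probability in Lemma~\ref{lem:sound} is therefore at most $\delta/2$. With this choice, the sample count has the form claimed in the theorem.

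Draw in advance $n_0$ independent episodes of $\ts$, and let the learner's episodes follow them as long as its labels are correct. If all tests are sound, Lemma~\ref{lem:label} shows that it observes exactly these episodes and does not abort. By (F2) and \eqref{eq:vc}, with probability at least $1-\delta/2$, every $\theta$ that agrees with them also agrees with a fresh episode of $\ts$ with probability at least $1-\varepsilon$. Returns lie in $[0,1]$, so every such $\theta$ is $\varepsilon$-optimal. \qed

\subsubsection{Proof of Lemma~\ref{lem:cover}}

Identify policies that have the same record and the same actions on $\bigcup_jY_j$. We may then assume that $\Omega$ is finite and nonempty. Put $\rho=1/(4n^{2k})$, and let $\Omega(p)$ be the set of policies whose record begins with $p$.

Consider a finite zero-sum game. The minimizer picks $\theta\in\Omega$. The maximizer picks $j\in[k]$, a prefix $p$ of length $j-1$, and a state $y\in Y_j$. The payoff is
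\[
\one\{\theta\in\Omega(p)\}\,\big(\one\{\theta(y)\ne g(y)\}-\rho\big).
\]

\emph{The value of the game is positive.} Suppose not. Then some distribution $\nu$ on $\Omega$ satisfies
\begin{equation}\label{eq:light}
\nu\big(\theta(y)\ne g(y)\;\big|\;\Omega(p)\big)\le\rho
\qquad\text{whenever }|p|=j-1,\ y\in Y_j,\ \nu(\Omega(p))>0 .
\end{equation}
We use $\nu$ to build a random $(n,k)$-tree from the top down. The root receives the empty prefix. Suppose a node at level $j-1$ has received the prefix $p$. Independently for each of its $n$ children $u$, draw a policy from $\nu(\cdot\mid\Omega(p))$ and keep only its $j$-th mark, denoted $(y_u,b_u)$. The child receives the prefix $p_u$ obtained by appending this mark to $p$. Finally, for each leaf $v$, draw $\theta_v$ from $\nu(\cdot\mid\Omega(p_v))$. Set $x_u=\phi(y_u)$ and $a_u=g(y_u)$, so that $a_u\ne b_u$.

If $u\preceq v$, then $(y_u,b_u)$ is a mark of $\theta_v$, and hence $\theta_v(x_u)=b_u$.

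Now let $u\not\preceq v$ be at level $j$, and let $w$ be the ancestor of $v$ at level $j-1$. Condition on all marks at levels less than $j$ and on the mark of $u$. The level-$j$ ancestor of $v$ is not $u$, so the draws leading from $w$ down to $v$ are still fresh. By the chain rule, $\theta_v$ has conditional law $\nu(\cdot\mid\Omega(p_w))$. Since $y_u\in Y_j$, inequality \eqref{eq:light} gives $\Prob(\theta_v(x_u)\ne a_u)\le\rho$.

There are fewer than $2n^{2k}$ pairs $(u,v)$. So the construction yields an $(n,k)$-tree with probability at least $1/2$, a contradiction.

\emph{A positive value gives the cover.} By the minimax theorem, there are weights $\lambda(p,y)\ge0$ such that every $\theta\in\Omega$ satisfies
\[
\sum_{p:\,\theta\in\Omega(p)}\ \sum_{y\in Y_{|p|+1}}\lambda(p,y)\big(\one\{\theta(y)\ne g(y)\}-\rho\big)>0 .
\]
Whenever $\lambda(p,\cdot)$ is nonzero, normalize it to a distribution $\lambda_p$ on $Y_{|p|+1}$. For each $\theta$, at least one inner sum is positive. For that prefix $p$, the set of deviations of $\theta$ has $\lambda_p$-probability greater than $\rho$.

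Apply (F2) and \eqref{eq:vc} to the one-element lists $(\phi(y),g(y))$. This gives a set $C(p)\subseteq Y_{|p|+1}$ of size $O(D_1\rho^{-1}\log(2/\rho))$ that meets every deviation set of $\lambda_p$-probability greater than $\rho$. By \eqref{eq:nat}, this size is at most $(nA)^{O(k)}$. Taking $C(p)=\varnothing$ when $\lambda(p,\cdot)=0$ completes the proof. \qed

\subsubsection{Proof of Lemma~\ref{lem:check}}

We first analyze $\Sweep(z,g)$.

\emph{Correctness.} In round $\sigma$, every state of $Y_j$ lies in layer $\sigma_j$. An update at position $j$ therefore keeps the first $j-1$ entries of the signature and raises the $j$-th from $\sigma_j=h(y)$ to $h(y')$. So each policy handled in a round is either deactivated or moved to a later round. If no test fails, no policy is active at the end.

On the other hand, $\ts$ cannot be deactivated when tests are sound. Deactivation requires a passed test at a state $y$ with $\ts(y)\ne g(y)$ and $\ts=g$ on $Z(y)$, which contradicts \eqref{eq:sound}. Thus, if the sweep certifies, $\ts$ was never active, and $g(z)=\ts(z)$.

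\emph{Cost.} Let $R_j$ be the number of distinct prefixes of length $j$ that ever occur in a record, with $R_0=1$. Fix a prefix $p$ of length $j-1$, and count the marks that can follow it.
\begin{itemize}
\item A mark written at initialization, or by an update at a position before $j$, repeats the last mark of $p$ if $j\ge2$. If $j=1$, it has the form $(z,c)$. This gives at most $A$ possibilities.
\item A mark written by an update at position $j$ has the form $(y',c)$, with $y'\in Z(y)$ and $y\in C(p)$ in one of the $H^k$ rounds. This gives at most $ABKH^k$ possibilities.
\end{itemize}
Hence $R_j\le MR_{j-1}$. The number of tests is at most
\[
H^kK\sum_{j=0}^{k-1}M^j\le2H^kKM^{k-1}=\frac{M^k}{AB}.
\]
The guess is evaluated only at $z$ and on the sets $Z(y)$, hence at no more than $M^k$ states.

Now consider $\Chk$. A sweep started at $y$ tests only states in layers $h(y)$ and later. So $h(s)$ strictly increases in the loop of Algorithm~\ref{alg:check}, and there are at most $1+HB$ sweeps. This gives the bound $W$.

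If the first sweep certifies, the output is $(z,\ts(z))$. Otherwise the loop ends with a failed test at a state $s$ such that $g=\ts$ on $Z(s)$. Soundness gives $\hat a(s)=\ts(s)$, and failure gives $\hat a(s)\ne g(s)$. \qed

This argument holds on each run and uses only the values of $g$ that were requested. It therefore applies when those values are generated during the run, provided that they are never changed.

\subsubsection{Proof of Lemma~\ref{lem:label}}

In the first routine, every call to $\Chk$ except the last returns a correctly labeled mistake of the current predictor. By (F3), there are at most $L+1$ calls.

For the second routine, we show by downward induction on the length $t$ of $q$ that $\Excl(q)$ returns a false pattern. For $t=d+1$, an unrealized pattern exists by the definition of $d$. It is false because $\ts\in\Theta$.

Let $1\le t\le d$. By Lemma~\ref{lem:check}, the pair $(y,c)$ returned by $\Chk$ has $c=\ts(y)$. If $y=s_1$, the output is wrong in its first entry. Otherwise $c\ne g_q(y)$, so $\pi(y,c)$ was stored. By induction, the extended pattern $(\pi(y,c),c)$ is false. Its last entry is correct, so $\pi(y,c)$ is false.

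The case $t=1$ shows that only wrong actions are removed when $g_\varnothing(z)$ is evaluated. Hence $g_\varnothing(z)=\ts(z)$.

Let $T_t$ be the largest number of tests used by $\Excl$ on a list of length $t$, including nested tests. Then $T_{d+1}=0$ and $T_t\le W+W(A-1)T_{t+1}$. This gives $T_t\le(AW)^{d+1-t}$. A label costs at most $(A-1)T_1\le A(AW)^d$ tests. \qed

\subsubsection{Proof of Lemma~\ref{lem:sound}}

When a test starts at $s$, draw, for each $a\in\Theta(s)$, $m$ independent reference trajectories that play $a$ and then follow $\ts$. Keep them hidden from the learner. Answer each rollout from its reference trajectory as long as the actions agree, and with fresh draws afterwards. Nested tests receive their own references. By the Markov property, each answer has the correct conditional law given everything revealed so far, so this is a valid implementation of the simulator.

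By Hoeffding's inequality, each reference average differs from the corresponding $Q^*(s,a)$ by less than $\Delta/2$, except on an event of total probability at most $2A\exp(-m\Delta^2/2)$. Outside this event, Assumption~\ref{as:gap} makes $\ts(s)$ the unique action with the largest reference average. If $g=\ts$ on $Z(s)$, the rollouts equal their references, so \eqref{eq:sound} holds. A union bound over $T$ tests finishes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:det}}\label{sec:proof-det}

Take $m=1$ and make all choices in the algorithms by fixed rules. If $g=\ts$ on $Z(s)$, the observed returns are exactly $Q^*(s,a)$. By Assumption~\ref{as:real}, every test is then sound. Each requested transition takes one episode, in which the learner replays the actions that led to the state concerned.

Label the initial state, then its successor under the optimal action, and so on. After at most $H$ labels, the optimal trajectory is known and is played forever. By Lemma~\ref{lem:label}, this takes at most
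\[
H+HB\min\{(L+1)W,\;A(AW)^d\}
\]
episodes after the first, and each episode has regret at most $1$. Now apply \eqref{eq:W}. \qed

\section{Conclusion and Discussions}

With a simulator and a gap, or in a deterministic system with a unique optimal policy, trees are the only obstruction to polynomial policy space generalization. In stochastic systems that lack either the simulator or the gap, the Littlestone dimension takes over.

Our bounds do not determine the optimal degree of the polynomial. The exponent is linear in the tree depth in the lower bound and quadratic in the upper bound, with a further factor of the Natarajan dimension when $\dimL=\infty$. It also remains to find out which policy spaces of finite tree dimension admit computationally efficient algorithms.

\begin{thebibliography}{99}\small
\bibitem{BKS} R. Beigel, M. Kummer, and F. Stephan. Approximable sets. \emph{Information and Computation}, 1995.
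\bibitem{BPS} S. Ben-David, D. P\'al, and S. Shalev-Shwartz. Agnostic online learning. \emph{COLT}, 2009.
\bibitem{BEHW} A. Blumer, A. Ehrenfeucht, D. Haussler, and M. Warmuth. Learnability and the Vapnik--Chervonenkis dimension. \emph{Journal of the ACM}, 1989.
\bibitem{BT} H. Buhrman and L. Torenvliet. P-selective self-reducible sets: a new characterization of P. \emph{Journal of Computer and System Sciences}, 1996.
\bibitem{DSBS} A. Daniely, S. Sabato, S. Ben-David, and S. Shalev-Shwartz. Multiclass learnability and the ERM principle. \emph{JMLR}, 2015.
\bibitem{Du} S. Du, S. Kakade, R. Wang, and L. Yang. Is a good representation sufficient for sample efficient reinforcement learning? \emph{ICLR}, 2020.
\bibitem{HY} S. Hanneke and L. Yang. Minimax analysis of active learning. \emph{JMLR}, 2015.
\bibitem{HW} D. Haussler and E. Welzl. $\varepsilon$-nets and simplex range queries. \emph{Discrete \& Computational Geometry}, 1987.
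\bibitem{HN} A. Hernich and A. Nickelsen. Combining self-reducibility and partial information algorithms. \emph{MFCS}, 2005.
\bibitem{Jia} Z. Jia, G. Li, A. Rakhlin, A. Sekhari, and N. Srebro. When is agnostic reinforcement learning statistically tractable? \emph{NeurIPS}, 2023.
\bibitem{KMN} M. Kearns, Y. Mansour, and A. Ng. Approximate planning in large POMDPs via reusable trajectories. \emph{NeurIPS}, 1999.
\bibitem{KLS} A. Krishnamurthy, G. Li, and A. Sekhari. The role of environment access in agnostic reinforcement learning. \emph{COLT}, 2025.
\bibitem{LP} M. Lagoudakis and R. Parr. Reinforcement learning as classification: leveraging modern classifiers. \emph{ICML}, 2003.
\bibitem{LLS} Gaoyuan Li, Y. Liang, H. Shan, X. Wang, Z. Chen, and J. Xin. When is online policy learning sample-efficient? A minimax characterization and sharp thresholds for spanning capacity. arXiv:2612.24588, 2026.
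\bibitem{Li26} Gene Li. The sample complexity of policy learning with $\mu$-resets. arXiv:2608.07772, 2026.
\bibitem{LKFS} Gene Li, P. Kamath, D. Foster, and N. Srebro. Understanding the eluder dimension. \emph{NeurIPS}, 2022.
\bibitem{Lit} N. Littlestone. Learning quickly when irrelevant attributes abound: a new linear-threshold algorithm. \emph{Machine Learning}, 1988.
\bibitem{MWC} W. Mou, Z. Wen, and X. Chen. On the sample complexity of reinforcement learning with policy space generalization. arXiv:2008.07353, 2020.
\bibitem{RV} D. Russo and B. Van Roy. Eluder dimension and the sample complexity of optimistic exploration. \emph{NeurIPS}, 2013.
\bibitem{SB} S. Shalev-Shwartz and S. Ben-David. \emph{Understanding Machine Learning}. Cambridge University Press, 2014.
\bibitem{WWK} Y. Wang, R. Wang, and S. Kakade. An exponential lower bound for linearly realizable MDPs with constant suboptimality gap. \emph{NeurIPS}, 2021.
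\bibitem{WV} Z. Wen and B. Van Roy. Efficient reinforcement learning in deterministic systems with value function generalization. \emph{Mathematics of Operations Research}, 2017.
\end{thebibliography}

\appendix

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

All our lower bounds use the following standard argument.

\begin{lemma}\label{lem:needle}
Let $\cM_0$ and a finite family $(\cM_v)$ of MDPs share their states, features and initial state. Suppose that a sample in $\cM_v$ can be coupled with a sample in $\cM_0$, under the same start and action rule, so that they coincide unless an event $E_v$ occurs. Suppose also that:
\begin{enumerate}
\item[(i)] for every permitted start and action rule, the average of $\Prob(E_v)$ over $v$ is at most $\beta$;
\item[(ii)] an episode of any $\frac14$-optimal policy of $\cM_v$ triggers $E_v$ with probability at least $\frac14$.
\end{enumerate}
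Then learning this family with $\varepsilon=\delta=\frac14$ takes at least $3/(16\beta)-1$ samples.
\end{lemma}

\begin{proof}
Append one episode of the output policy to the learner's $T$ samples. In $\cM_v$, the event $E_v$ occurs in some sample with probability at least $\frac34\cdot\frac14$. Until it first occurs, the run coincides with the run in $\cM_0$, whose law does not depend on $v$. By (i), the average of this probability over $v$ is at most $(T+1)\beta$.
\end{proof}

Fix an $(H,k)$-tree. Put $\Delta=1/(2k+2)$ and $r_j=\frac12-(j-1)\Delta$, so that $r_{k+1}=\Delta$. The states are the nodes $u=(i_1,\dots,i_j)$ with $h(u):=i_1+\dots+i_j\le H$. State $u$ has feature $x_u$, and the initial state is $(1)$. In $\cM_0$, at a state $u$ of level $j$:
\begin{itemize}
\item Action $a_u$ moves to the next sibling if $h(u)<H$. Otherwise it ends the episode with reward $r_j$.
\item Action $b_u$ moves to the first child if $j<k$ and $h(u)<H$. Otherwise it ends the episode with reward $r_{j+1}$.
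\item Every other action ends the episode with reward $0$.
\end{itemize}
Moves give no reward. Backward induction gives $Q^*(u,a_u)=r_j$ and $Q^*(u,b_u)=r_{j+1}$. So $a_u$ is optimal with gap $\Delta$.

There are $\binom Hk$ states $v$ at level $k$. Obtain $\cM_v$ by raising the reward of $(v,b_v)$ to $1$. There is a unique route to this reward. It plays $b_u$ at each $u\preceq v$ and $a_u$ at the earlier siblings of these nodes, so it agrees with $\theta_v$. On the route, the correct action has value $1$ and all others have value at most $\frac12$. From a state $u$ off the route, $v$ is unreachable, so the values are those of $\cM_0$ and the optimal action is $a_u=\theta_v(x_u)$. Both assumptions therefore hold with $\ts=\theta_v$.

Let $E_v$ be the event that $b_v$ is played at $v$. These events are disjoint, and a policy of value at least $\frac34$ triggers $E_v$ with probability at least $\frac12$. Lemma~\ref{lem:needle} applies with $\beta=1/\binom Hk$.

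If $T\le\frac12\binom Hk$, the same coupling gives a $v$ for which, with probability at least $\frac12$, none of $T$ episodes triggers $E_v$. Each of these episodes loses at least $\frac12$, so the regret is at least $T/4$. \qed

\section{Proof of Theorem~\ref{thm:other}}\label{app:other}

For (a) and (b), fix a Littlestone tree of depth $\ell$ as in Definition~\ref{def:lit}. Let $\nxt(w,a)=w1$ if $a=a_{w,1}$, and $\nxt(w,a)=w0$ otherwise. If $w\preceq v$ and $|w|<\ell$, then $\nxt(w,\theta_v(x_w))\preceq v$.

\subsection{Gap but no simulator}

The learner repeatedly walks down the tree in search of a hidden leaf $v$. Occasionally a walk restarts, and the new walk can pay only if the action that triggered the restart was correct. This creates a gap at every state, which stays invisible until $v$ is found.

A \emph{tag} is $\top$, $\bot$, or a pair $(w,a)$. It is \emph{valid} for $v$ if it is $\top$, or a pair with $a=\theta_v(x_w)$. In each layer the states are pairs $(\tau,w)$ of a tag and an internal node, with feature $x_w$. The initial state is $(\top,\varnothing)$. Put $\gamma=1/(4\ell)$. In $\cM_v$, playing $a$ at $(\tau,w)$ before layer $H$ has three outcomes.
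\begin{itemize}
\item With probability $\gamma$, the episode ends without reward.
\item With probability $\gamma$, the next state is $((w,a),\varnothing)$.
\item With probability $1-2\gamma$, the walk advances to $w'=\nxt(w,a)$. If $w'$ is internal, the next state is $(\tau,w')$. If $w'=v$ and $\tau$ is valid, the episode ends with reward $1$. At a leaf in any other case, the next state is $(\bot,\varnothing)$.
\end{itemize}
Let $\kappa=(1-2\gamma)^\ell\ge\frac12$ and $G=2\kappa/(1+\kappa)\in[\frac23,1]$. For $|w|\le\ell$, define
\[
U(\tau,w)=\frac G2+\one\{\tau\text{ valid},\ w\preceq v\}\,(1-2\gamma)^{\ell-|w|}\Big(1-\frac G2\Big).
\]
At the root, $U$ equals $G$ for valid tags and $G/2$ for the others. At a leaf, $U$ equals $1$ in the rewarded case and $U(\bot,\varnothing)$ otherwise. Put
\[
Q((\tau,w),a)=\gamma\,U((w,a),\varnothing)+(1-2\gamma)\,U(\tau,\nxt(w,a)).
\]
For $a=\theta_v(x_w)$, the first term is $\gamma G$ and the indicator is unchanged by advancing. Hence $Q((\tau,w),a)=U(\tau,w)$. For any other action, the first term is $\gamma G/2$ and the second is no larger. So $\theta_v(x_w)$ maximizes $Q$ with gap at least $\gamma G/2\ge1/(12\ell)$.

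In layer $H$, let action $a$ end the episode with reward $Q((\tau,w),a)$. Backward induction gives $Q^*=Q$ in every layer. Both assumptions hold, and the optimal value is $G\geq\frac23$.

Let $\cM_0$ have the same dynamics, except that every leaf leads to $(\bot,\varnothing)$ and all rewards are zero. Let $E_v$ be the event that the episode reaches leaf $v$ or layer $H$. No reward is paid outside $E_v$, so condition (ii) of Lemma~\ref{lem:needle} holds.

An episode of $\cM_0$ has expected length at most $1/\gamma=4\ell$, and each arrival at a leaf uses $\ell$ steps of its own. So the expected number of such arrivals is at most $4$. Layer $H$ is reached with probability $(1-\gamma)^{H-1}\le e^{-\ell}$. Thus (i) holds with $\beta=5\cdot2^{-\ell}$, which proves (a).

\subsection{Simulator but no gap}

The states are the internal nodes $w$, with features $x_w$, and the initial state is the root. In $\cM_0$, action $a$ leads to $\nxt(w,a)$, the episode ends at a leaf, and there are no rewards. In $\cM_v$, reaching $v$ pays $\frac12$. In addition, at every state $w$, with probability $\eta=2^{-\ell}/\ell$ the action $\theta_v(x_w)$ instead ends the episode at once with reward $1$.

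By backward induction, the optimal value off the path to $v$ depends only on the depth and is at most $\ell\eta\le\frac12$. On the path, it lies in $[\frac12,1)$. So $\theta_v(x_w)$ always leads to a successor of maximal value, and it is the only action with a chance of the extra reward. Assumption~\ref{as:real} follows.

Let $E_v$ be the event that a reward is paid. Lemma~\ref{lem:needle} applies for any start state, with $\beta=2^{-\ell}+\ell\eta=2^{1-\ell}$. This proves (b).

\subsection{The upper bound}

An \emph{expert} is a list of $L$ pairs in $[H]\times\cA$, so there are $J=(AH)^L$ experts. At a step that appears in its list, an expert plays the first action listed for that step. At other steps, it plays the prediction of the algorithm in (F3), run on the feature--action pairs of the current episode. If no policy agrees with those pairs, it plays a fixed action. By (F3), for every trajectory that agrees with some $\theta\in\Theta$, at least one expert would choose exactly its actions when shown its states.

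Run $T$ episodes, each with an independent uniformly random expert. For a trajectory $\xi$, let $R(\xi)$ be its return and $\mu(\xi)$ the fraction of experts that would choose its actions. Then $f(\xi)=R(\xi)/\mu(\xi)$ lies in $[0,J]$, and
\[
f(\xi)\,\one\{\xi\text{ agrees with }\theta\}=\int_0^J\one\{f(\xi)>t,\ \xi\text{ agrees with }\theta\}\,dt
\]
has expectation equal to the value of $\theta$.

For each $t$, the sets in the integrand have VC dimension at most $D_H$, by \eqref{eq:vc}. The expected uniform deviation of empirical frequencies over such a system is $O(\sqrt{D_H/T})$ \cite{SB}. Integrating over $t$ and applying McDiarmid's inequality, all value estimates are accurate to $O(J\sqrt{(D_H+\log(1/\delta))/T})$ with probability at least $1-\delta$. Since $d\le L$, returning the policy with the largest estimate gives the stated bound. \qed

\section{Proofs for the examples}\label{app:examples}

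\subsection{Proof of Proposition~\ref{prop:switch}}

Suppose $\Theta_c$ has a $(4k,k)$-tree. Different nodes split the leaves in different ways, so the features $x_u$ are distinct reals. Call two nodes neighbors if their features are consecutive in sorted order.

Choose two root-to-leaf paths, one node at a time, so that their $2k$ nodes are distinct and no two are neighbors. This is possible because at most $2(2k-1)+1<4k$ children are forbidden at each choice. The two leaf policies disagree at these $2k$ features and agree at all other features of the tree. Along the line, they therefore pass between agreement and disagreement at least $4k-2$ times. Each passage requires a switch by one of them, so $4k-2\le2c$. \qed

\subsection{Proof of Proposition~\ref{prop:linear}}

For $r=1$, the action at a fixed feature is monotone in $\theta$. No feature separates the middle one of three parameters from the other two, so there is no $(3,1)$-tree.

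For $r\ge2$ and any $n\ge2$ and $k$, place the parameters $\theta_v$, $v\in[n]^k$, on a circle in lexicographic order. The leaves below a node $u$ occupy an arc that contains no other leaf. A halfspace $\{\theta:\langle\theta,\varphi_u\rangle>c_u\}$ cuts off this arc. Taking $x_u=(\varphi_u,c_u)$, $a_u=0$ and $b_u=1$ gives an $(n,k)$-tree. \qed

\end{document}
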